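# Spurious Limits of SQP Methods for MPECs and the Guignard Constraint Qualification

Claude

*Autonomous unpublished manuscript*

**Abstract**

Leyffer and Munson showed that sequential quadratic programming (SQP), applied to an MPEC written with the constraint $y^Ts\le 0$, can converge to a point that admits first-order descent. We ask when this failure survives a linear perturbation of the objective. We study full SQP steps that use the exact curvature of the complementarity constraint.

For affine constraints that satisfy a piecewise MFCQ, an objective with positive definite Hessian, and globally solved exact-Hessian subproblems, we prove a dichotomy. If the Guignard constraint qualification holds at every feasible point, then for almost every perturbation all convergent SQP sequences tend to strict local minimizers. If it fails at one point, then an open set of perturbations and starting points leads to limits that are not B-stationary.

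For nonlinear constraints and almost every perturbation, every limit that satisfies the MPEC-LICQ is strongly stationary, provided that the subproblems are solved to local optimality and the rest of the Hessian stays bounded. An example shows that the dichotomy is false for the componentwise constraints $y_is_i\le0$.

**Keywords:** Complementarity constraints, sequential quadratic programming, B-stationarity, Guignard constraint qualification.

**AMS-MSC2020:** 90C33, 90C55

## 1 Introduction

After the introduction of slack variables, a mathematical program with equilibrium constraints (MPEC) takes the form

$$
\underset{z=(x,y,s)}{\text{minimize}}\ f(z)\quad\text{subject to}\quad c_E(z)=0,\quad c_I(z)\ge0,\quad 0\le y\perp s\ge0, \tag{1.1}
$$

where $z\in\mathbb R^n$, and $f$ and $c=(c_E,c_I)$ are twice continuously differentiable. A common way to solve it is to apply an SQP method to the nonlinear program (NLP)

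$$
\underset{z}{\text{minimize}}\ f(z)\quad\text{subject to}\quad c_E(z)=0,\quad c_I(z)\ge0,\quad y,s\ge0,\quad \varphi(z):=y^Ts\le0. \tag{1.2}
$$

This approach performs well on test problems (Fletcher and Leyffer, 2004). Under suitable regularity conditions it converges quadratically near a strongly stationary point (Fletcher et al., 2006). On the other hand, Leyffer and Munson (2007, Section 2.2) give two examples in which it converges to a point that is not B-stationary. They conclude that unmodified NLP approaches are "doomed," and they propose a method that keeps complementarity in its subproblems. Later work in that direction includes Kirches et al. (2022), Nurkanović and Leyffer (2025), Nurkanović (2026), and Hu et al. (2026).

The two examples leave open whether the failure is an accident of the data. We therefore ask:

> For which constraints does convergence of SQP to a spurious point survive a perturbation of the objective?

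The closest results concern other methods. Scholtes (2001), Hu and Ralph (2004), and Anitescu et al. (2007) study regularization and penalty schemes. They show that limits of second-order points are B-stationary if the MPEC-LICQ holds and no biactive multiplier vanishes. We borrow their idea of exploiting the negative curvature of $y^Ts$. Their arguments do not transfer to SQP, for two reasons. The role of the penalty parameter is played by a multiplier that the method itself generates and that may oscillate without bound. In addition, the linearization of $y^Ts\le0$ can exclude the direction of negative curvature. We know of no earlier characterization of the limits of unmodified SQP on (1.2).

Our main contribution is to show that, for affine constraints, the Guignard constraint qualification (GCQ) for (1.2) decides the question. The GCQ is the weakest condition under which minimizers are KKT points for every objective (Gould and Tolle, 1971). Theorem 4.2 shows that it is also necessary and sufficient for SQP to avoid spurious limits for almost every linear perturbation. This theorem assumes a piecewise MFCQ, a positive definite objective Hessian, and globally solved exact-Hessian subproblems. Theorem 4.1 also covers nonlinear constraints and locally solved subproblems, under the MPEC-LICQ and a bound on the part of the Hessian that does not come from $y^Ts$. Our positive results describe the limits of convergent sequences; they do not assert convergence.

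Section 2 revisits the two examples and adds a third. Section 3 states the method, and Section 4 contains the main results and their proofs. Section 5 treats the componentwise formulation.

**Notation.** Superscripts denote iterates, and subscripts on vectors denote components. The perturbed objective is $f_a(z):=f(z)+a^Tz$, and "almost every" refers to Lebesgue measure on $a\in\mathbb R^n$.

## 2 Motivation

### 2.1 Stationarity and Constraint Qualifications

Let $z^*$ be feasible, and set $g:=\nabla f(z^*)$. Let $D:=\{i: y_i^*=s_i^*=0\}$, and let $J$ contain the other indices. After exchanging $y_j$ and $s_j$ where necessary, we have $y_J^*>0$ and $s^*=0$. We write $\pi(v):=(v_{y_D},v_s)$ and define

$$
\begin{aligned}
T&:=\{v:\ \nabla c_E(z^*)^Tv=0,\ \ \nabla c_i(z^*)^Tv\ge0\ \text{for active } i\in I,\ \ \pi(v)\ge0\},\\
K&:=\{v\in T:\ v_{s_J}=0\},\qquad C:=\{v\in K:\ v_{y_D}^Tv_{s_D}=0\}.
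\end{aligned}
$$

**Definition 2.1.** *The point $z^*$ is* strongly stationary *if $g^Tv\ge0$ on $K$,* B-stationary *if $g^Tv\ge0$ on $C$, and* weakly stationary *if $g^Tv\ge0$ on $\{v\in T:\pi(v)=0\}$. A limit that is not B-stationary is* spurious.

By Farkas' lemma, these notions agree with those of Scheel and Scholtes (2000).

We use three constraint qualifications.

- The *MPEC-LICQ* holds if the gradients of the constraints that define $T$ are linearly independent.
- The *MPEC-MFCQ* holds if the MFCQ holds for every branch NLP. A branch NLP is obtained by fixing $s_J=0$ and, for each $i\in D$, one of $y_i,s_i$ at zero. This is the piecewise condition of Leyffer and Munson (2007, Definition 4.1).
- The *GCQ* holds if the tangent cone and the linearized cone of (1.2) have the same polar. For affine $c$ these cones are $C$ and $K$, so the GCQ means $\operatorname{conv}C=K$.

The MPEC-LICQ implies the GCQ (Flegel and Kanzow, 2005).

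### 2.2 Two Fragile Failures

The first example of Leyffer and Munson, which they take from Scheel and Scholtes (2000), minimizes $(y-1)^2+(s-1)^2$ subject to $0\le y\perp s\ge0$. The iterates are $z^k=(2^{-k},2^{-k})$. With exact Hessians, the multipliers of $ys\le0$ satisfy $\xi_{k+1}=\xi_k/2+2^{k+1}-1$. The subproblem has curvature $4-2\xi_k$ along the feasible directions $\pm(1,-1)$, and this is negative for $k\ge2$. Thus these steps are KKT points of the subproblems, but they are not local minimizers.

The second example minimizes $(y-1)^2+s^3+s^2$ over the same set, starting from $(0,t)$ with $t>0$. Here the steps are global minimizers of the subproblems. However, the gradient at the spurious limit is $(-2,0)$, so one biactive multiplier vanishes.

Theorem 4.1 shows that, under the MPEC-LICQ and our bound on the Hessian, every failure has one of these two causes.

### 2.3 A Robust Failure

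Now add one variable to the first example:

$$
\text{minimize}\ \tfrac12\big[(x+\tfrac45)^2+(y-1)^2+(s-1)^2\big]\quad\text{subject to}\quad x\ge y-s,\quad x\ge s-y,\quad 0\le y\perp s\ge0. \tag{2.1}
$$

The MPEC-MFCQ holds everywhere. The origin is not B-stationary, because $(1,1,0)$ is a feasible descent direction. Nevertheless, Section 4.5 shows that SQP converges to the origin along the ray through $(0,1,1)$. It does so from an open set of starting points and for all small perturbations $a$, even when each subproblem is solved globally. This ray is an extreme ray of $K$ that violates complementarity, so the GCQ fails.

## 3 Algorithm Statement

Let $P_k$ be the set of points that satisfy $y,s\ge0$ and the linearizations at $z^k$ of $c_E=0$ and $c_I\ge0$. Given a symmetric matrix $W_k$ and a multiplier $\xi_k\ge0$, define

$$
\begin{aligned}
q_k(z)&:=\nabla f(z^k)^T(z-z^k)+\tfrac12(z-z^k)^TW_k(z-z^k),\\
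\ell_k(z)&:=(s^k)^Ty+(y^k)^Ts-(y^k)^Ts^k .
\end{aligned}
$$

For a fixed radius $\rho\in(0,\infty]$, the subproblem is

$$
\text{QP}_k\quad\begin{cases}\underset{z}{\text{minimize}}& m_k(z):=q_k(z)+\xi_k(y-y^k)^T(s-s^k)\\ \text{subject to}& z\in P_k,\quad \ell_k(z)\le0,\quad \|z-z^k\|_\infty\le\rho.\end{cases}
$$

> **SQP Algorithm.** Given $z^0$ and $\xi_0\ge0$, for $k=0,1,\dots$:
>
> 1. Let $z^{k+1}$ be any local minimizer of $\text{QP}_k$.
> 2. Let $\xi_{k+1}\ge0$ be any associated multiplier of the constraint $\ell_k\le0$.

We say that the subproblems are *solved globally* if each $z^{k+1}$ is a global minimizer, as is assumed in the filter analysis of Fletcher et al. (2002).

With exact Hessians, $W_k$ is the Hessian of the Lagrangian of $f$ and $c$. Along a convergent sequence it is bounded if $c$ is affine or if the multipliers of $c$ are bounded. We never assume that $\xi_k$ is bounded.

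Because $\varphi$ is quadratic, we have the identity

$$
m_k(z)=q_k(z)+\xi_k\big(\varphi(z)-\ell_k(z)\big). \tag{3.1}
$$

Both $\varphi$ and $-\ell_k$ are nonnegative on the feasible set of $\text{QP}_k$. The subproblem is therefore a penalty problem with parameter $\xi_k$.

## 4 Limits of the SQP Method

### 4.1 Preliminaries

Let $L$ be the lineality space of $T$, and note that $\pi$ vanishes on $L$. Choose one generator for each extreme ray of the pointed cone $T\cap L^\perp$, and call these vectors *edges*. Every face of $T$, including $K$, is generated by $L$ and the edges that it contains. An edge $r$ is

- *outer* if $r\notin K$,
- a *corner edge* if $r\in K$ and $\pi(r)\ne0$,
- *flat* if $\pi(r)=0$.

The symmetric bilinear form

$$
\langle u,v\rangle:=u_{y_D}^Tv_{s_D}+u_{s_D}^Tv_{y_D}
$$

is nonnegative on $T\times T$. Two edges $r,r'$ *conflict* if $\langle r,r'\rangle>0$. An edge of $K$ lies in $\operatorname{conv}C$ only if it lies in $C$. Hence, for affine $c$, the GCQ is equivalent to

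$$
\langle r,r\rangle=0\quad\text{for every corner edge } r. \tag{4.1}
$$

Under the MPEC-LICQ, we take as edges the columns of the pseudoinverse of the active Jacobian that belong to inequalities. The corner edges then correspond to the variables $y_i$ and $s_i$ with $i\in D$, and each $\pi(r)$ is a unit vector. Thus (4.1) holds, and each corner edge conflicts with exactly one other edge, its *partner*.

**Definition 4.1.** *A weakly stationary point is* nondegenerate *if $g^Tr\ne0$ for every corner edge $r$.*

Under the MPEC-LICQ, this means that no biactive multiplier vanishes. The next lemma is a standard genericity argument in the manner of Spingarn and Rockafellar (1979).

**Lemma 4.1.** *For almost every $a$, the following holds for the objective $f_a$. Let $z^*$ be weakly stationary, and suppose that $c$ is affine or that the MPEC-LICQ holds at $z^*$. Then $\nabla f_a(z^*)^Tr\ne0$ for every edge $r$. If $c$ is affine, then the restriction of $\nabla^2f(z^*)$ to $L$ is also nonsingular.*

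**Proof.** Fix one of the finitely many active sets. Consider the feasible points with this active set, and in the nonlinear case keep only those that satisfy the MPEC-LICQ. They form a manifold of dimension $\dim L$, along which $L$ and the edges are continuously differentiable.

Weak stationarity implies $\nabla f_a(z^*)\perp L$. If also $\nabla f_a(z^*)^Tr=0$, then
$$a\in-\nabla f(z^*)+(L+\operatorname{span}r)^\perp.$$
Such vectors $a$ lie in a $C^1$ image of an $(n-1)$-dimensional manifold, which has measure zero. The last claim follows from Sard's theorem, applied to the projection of $-\nabla f$ onto $L$. □

### 4.2 Assumptions

**Assumption 4.1.** *The algorithm generates an infinite sequence $z^k\to z^*$, and the matrices $W_k$ are bounded.*

Passing to the limit in the constraints of $\text{QP}_k$ shows that $z^*$ is feasible.

**Assumption 4.2.** *At least one of the following holds.*

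*(a) The MPEC-LICQ holds at $z^*$.*

*(b) The function $c$ is affine, the GCQ holds at $z^*$, and the subproblems are solved globally.*

### 4.3 Main Results

**Theorem 4.1.** *Under Assumptions 4.1 and 4.2, the limit $z^*$ is weakly stationary. If it is nondegenerate, then it is strongly stationary. Consequently, for almost every $a$, every SQP sequence for $f_a$ that satisfies these assumptions has a strongly stationary limit.*

The exceptional set of vectors $a$ depends only on $f$ and $c$. It does not depend on the starting point or on the choices made by the algorithm.

**Theorem 4.2.** *Let $c$ be affine, and let the MPEC-MFCQ hold at every feasible point. Let $\nabla^2f$ be positive definite everywhere. Apply SQP to $f_a$ with $W_k=\nabla^2f(z^k)$, and solve the subproblems globally. Then exactly one of the following outcomes occurs.*

**O1** *The GCQ holds at every feasible point. For almost every $a$, the limit of every convergent SQP sequence is a strict local minimizer of the MPEC.*

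**O2** *The GCQ fails at some feasible point. There is a nonempty open set of triples $(a,z^0,\xi_0)\in\mathbb R^n\times\mathbb R^n\times(0,\infty)$ for which all subproblems are solvable and the iterates converge to a feasible point that is not B-stationary.*

The conclusion in **O1** uses neither convexity nor the MPEC-MFCQ.

**Outline of the Proofs.** First-order estimates give weak stationarity. They also sort the steps toward any limit that is not strongly stationary into three types (Lemmas 4.2–4.4). Second-order conditions determine which edges such steps can use (Lemma 4.5). Under Assumption 4.2(b), we then exhibit better feasible points of the subproblems. Under Assumption 4.2(a), we show that the three types cannot follow one another indefinitely.

For **O2**, we find an edge that violates complementarity and is adjacent to a complementary edge with which it conflicts (Lemma 4.6). For a suitable gradient, SQP moves along the first edge, and $\ell_k\le0$ blocks descent along the second (Lemma 4.7).

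### 4.4 Proof of Theorem 4.1

We consider only large $k$, so the trust region is inactive at $z^{k+1}$.

In case (b), $P_k$ is a fixed polyhedron that agrees with $z^*+T$ near $z^*$. In case (a), we evaluate the active Jacobian at $z^k$ instead of $z^*$. This gives subspaces $L_k\to L$ and edges $r^k\to r$ with $\pi(L_k)=0$ and $\pi(r^k)=\pi(r)$. Near $z^*$, the set $P_k$ is a translate of $L_k+\operatorname{cone}\{r^k\}$ by a point at which $\pi$ vanishes. In formulas for step $k$ we write $L$ and $r$ for $L_k$ and $r^k$. The values $\langle\cdot,r\rangle$ are not affected.

In both cases we fix a representation

$$
z^{k+1}=u^{k+1}+\sum_r\alpha_r^{k+1}r,\qquad \pi(u^{k+1})=0,\quad \alpha_r^{k+1}>0, \tag{4.2}
$$

in which the sum runs over some corner and outer edges. The contributions of $L$ and of the flat edges are absorbed in $u^{k+1}$. The coefficients tend to zero because $T\cap L^\perp$ is pointed. Let $S_{k+1}$ be the set of corner edges in (4.2), and put

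$$
h_k:=\varphi(z^k),\qquad \eta_k:=\|s_J^k\|,\qquad p_k(v):=\langle z^k,v\rangle,\qquad \gamma(v):=g^Tv.
$$

We call $z^k$ *clean* if $\eta_k=0$, that is, if its representation has no outer edge. For every edge $r$ we have $0\le p_k(r)\to0$.

Define

$$
G_k:=\nabla q_k(z^{k+1})+\xi_k\nabla\varphi(z^{k+1})+(\xi_{k+1}-\xi_k)\nabla\varphi(z^k),
$$

and note that $\nabla q_k(z^{k+1})\to g$. The first-order conditions of $\text{QP}_k$ state that $G_k^Tv\ge0$ for every edge $v$, with equality on $L$ and on the edges in (4.2). Local minimality also gives

$$
v^TW_kv+2\xi_k v_y^Tv_s\ge0\quad\text{whenever}\quad\nabla\varphi(z^k)^Tv=0, \tag{4.3}
$$

for $v$ in the span of $L$ and the edges in (4.2). If $v_{s_J}=0$, then $2v_y^Tv_s=\langle v,v\rangle$.

If $v$ lies in $L$ or is an edge of $K$, then

$$
G_k^Tv=\gamma(v)+\xi_k\big(p_{k+1}(v)+O(\eta_{k+1})\big)+(\xi_{k+1}-\xi_k)\big(p_k(v)+O(\eta_k)\big)+o(1). \tag{4.4}
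$$

When $\xi_k\eta_{k+1}$ and $(\xi_{k+1}-\xi_k)\eta_k$ tend to zero, the first-order conditions for such $v$ become

$$
\gamma(v)+\xi_kp_{k+1}(v)+(\xi_{k+1}-\xi_k)p_k(v)\ \ge\ o(1),\quad\text{with equality for } v\in S_{k+1}. \tag{4.5}
$$

**Lemma 4.2.** *The following estimates hold.*

1. *$\eta_{k+1}=O(h_k)$.*
2. *If $z^{k+1}$ is not clean, then $\xi_{k+1}=O(1)+o(\xi_k)$.*
3. *If $z^k$ is clean, then $(\xi_k-2\xi_{k+1})h_k\le\sum_{r\in S_k}\alpha_r^k(\gamma(r)+o(1))$.*

**Proof.** The constraint $\ell_k\le0$ gives $(y_J^k)^Ts_J^{k+1}\le h_k$, which proves part 1.

For part 2, let $r$ be an outer edge in (4.2). Then $\nabla\varphi(z^k)^Tr$ and $\nabla\varphi(z^{k+1})^Tr$ both tend to $(y_J^*)^Tr_{s_J}>0$. The claim follows from $G_k^Tr=0$.

For part 3, let $w:=\sum_{r\in S_k}\alpha_r^kr$. Then $w\to0$ and $\pi(w)=\pi(z^k)$. Hence $\nabla\varphi(z^k)^Tw=2h_k$, and

$$
\nabla\varphi(z^{k+1})^Tw=\langle z^k,z^{k+1}\rangle+w_{y_J}^Ts_J^{k+1}\le\langle z^k,z^{k+1}\rangle+(y_J^k)^Ts_J^{k+1}\le h_k .
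$$

Substituting into $G_k^Tw\ge0$ gives the result. □

**Lemma 4.3.** *The point $z^*$ is weakly stationary. If it is not strongly stationary, then $\xi_k+\xi_{k+1}\to\infty$, infinitely many iterates are clean, and (4.5) holds along the clean iterates. In that case, every subsequence of clean iterates $z^k$ has a further subsequence of one of the following types.*

- **Type I.** *$\xi_k$ is bounded, $\xi_{k+1}\to\infty$, and $z^{k+1}$ is clean.*
- **Type II.** *$\xi_k\to\infty$, and $z^{k+1}$ is clean.*
- **Type III.** *$\xi_k\to\infty$, $z^{k+1}$ is not clean, $\xi_{k+1}=o(\xi_k)$, $\xi_kh_k\to0$, and $\xi_k\eta_{k+1}\to0$.*

**Proof.** If $(\xi_k,\xi_{k+1})$ has a bounded subsequence, then $G_k$ accumulates at some vector $g+\xi^*\nabla\varphi(z^*)$. Since $\nabla\varphi(z^*)$ vanishes on $K$, the point $z^*$ is strongly stationary.

Otherwise $\xi_k+\xi_{k+1}\to\infty$. If only finitely many iterates were clean, Lemma 4.2(2) would make $\xi_k$ bounded. The same estimate shows that $z^{k+1}$ is clean along any subsequence on which $\xi_k$ is bounded.

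Now let $z^k$ be clean, let $\xi_k\to\infty$, and let $z^{k+1}$ not be clean. Parts 2, 3, and 1 of Lemma 4.2, in this order, give the remaining properties of type III.

In all three types, $\eta_k=0$ and $\xi_k\eta_{k+1}\to0$, so (4.5) holds. Applying it to $L$ and to the flat edges gives weak stationarity. □

For the rest of this subsection we suppose, for a contradiction, that $z^*$ is nondegenerate but not strongly stationary. Then there is a corner edge $b$ with $\gamma(b)<0$. We pass to subsequences freely, so that the sets $S_k,S_{k+1},S_{k+2}$ do not vary along the subsequence under consideration.

**Lemma 4.4.** *We have $h_k>0$ for all large $k$. Suppose that along some subsequence (4.5) holds, $\xi_{k+1}\ge\xi_k$, and $z^{k+1}$ is clean. Then $\xi_{k+2}\ge\xi_{k+1}/2$. In particular, step $k+1$ is not of type III.*

**Proof.** Suppose that $h_k=0$ along a subsequence. Then $z^k$ is clean. The constraint $\ell_k\le0$ implies that $z^{k+1}$ is clean and that $p_k=0$ on $S_{k+1}$.

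If $r\in S_{k+1}$, then (4.5) gives $\xi_kp_{k+1}(r)\to-\gamma(r)\ne0$. Thus $\xi_k\to\infty$, and $r$ conflicts with some $r'\in S_{k+1}$. By (4.1), the vector $v=r-r'$ then violates (4.3). Hence $S_{k+1}=\emptyset$ and $h_{k+1}=0$. The same argument gives $S_{k+2}=\emptyset$. Now (4.5) at step $k+1$ yields $\gamma(b)\ge0$, a contradiction.

Under the hypotheses of the second claim, (4.5) and nondegeneracy give $\gamma<0$ on $S_{k+1}$. The claim follows from Lemma 4.2(3) at step $k+1$. □

**Lemma 4.5.**

1. *In a step of type III, no two edges of $S_{k+1}$ conflict, and every $r\in S_{k+1}$ satisfies $\gamma(r)>0$ and $p_k(r)>0$.*
2. *In a step of type II, $S_{k+1}$ splits into two nonempty classes, the* light *and the* heavy *edges. Two of its edges conflict if and only if they lie in different classes. For light $e$ and heavy $r$,*

$$
p_k(r)>0,\qquad \xi_kp_k(e)=O(p_k(r)),\qquad \xi_kp_{k+1}(e)\to-\gamma(e)>0. \tag{4.6}
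$$

**Proof.** We write $S$, $p$, and $\xi$ for $S_{k+1}$, $p_k$, and $\xi_k$.

*Part 1.* Let $r_0$ be an outer edge in (4.2), and suppose that $r,r'\in S$ conflict. There are numbers $\theta\to0$ for which $v=r-r'+\theta r_0$ satisfies $\nabla\varphi(z^k)^Tv=0$. Then $v_y^Tv_s\to-\langle r,r'\rangle<0$, which contradicts (4.3).

It follows that $p_{k+1}(r)=O(\eta_{k+1})$ for $r\in S$. Thus (4.5) gives $\gamma(r)=(\xi-\xi_{k+1})p(r)+o(1)$. Nondegeneracy completes the proof of part 1.

*Part 2.* Since $z^{k+1}$ is clean and $h_{k+1}>0$, the set $S$ contains conflicting edges. Let $r,r'\in S$ be any conflicting pair, with $p(r)\le p(r')$. Then $p(r')>0$, because otherwise $v=r-r'$ violates (4.3). Taking $v=r-(p(r)/p(r'))r'$ in (4.3) gives

$$
\xi p(r)=O(p(r')). \tag{4.7}
$$

Let $M:=\max_Sp>0$ be attained at $r_0$. Along a subsequence, each ratio $\xi p(r)/M$ either stays bounded or tends to infinity. We call $r$ light in the first case and heavy in the second. In particular, $r_0$ is heavy.

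By (4.7), two heavy edges cannot conflict. Nor can two light edges $e,e'$ conflict, because $v=e-e'+\theta r_0$, with $\theta=O(1/\xi)$ chosen so that $p(v)=0$, would violate (4.3). Hence a light edge exists.

Equation (4.5) for $r_0$ gives $\xi_{k+1}M=O(1)+o(\xi)$. For light $e$, it follows that both $\xi p(e)$ and $\xi_{k+1}p(e)$ tend to zero. Then (4.5) and nondegeneracy give the last statement of (4.6). In particular, $e$ conflicts with some heavy edge $r'$.

Suppose that a heavy edge $r$ does not conflict with $e$. For a constant $A>0$, let

$$
v=e-\frac A\xi\, r'+\theta r,\qquad \theta=\frac{Ap(r')/\xi-p(e)}{p(r)}=O\!\left(\frac{M}{\xi p(r)}\right)\to0 .
$$

Then $p(v)=0$, $v\to e$, and $\xi\langle v,v\rangle=-2A\langle e,r'\rangle$. For large $A$ this contradicts (4.3). Thus every heavy edge conflicts with every light edge, and (4.7) gives the rest of (4.6). □

**Proof of Theorem 4.1 under Assumption 4.2(b).** A step of type I is followed by a step of type II or III, so it suffices to exclude these two types.

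*Type II.* Fix a light edge $e$. We first show that $\xi_kh_k\to0$. If $\xi_{k+1}=0$, this follows from Lemma 4.2(3). Otherwise the constraint $\ell_k\le0$ is active, so

$$
h_k=\sum_{r\in S_{k+1}}\alpha_r^{k+1}p_k(r).
$$

For light $r$ we have $\xi_kp_k(r)\to0$. For heavy $r$ we have $\xi_k\alpha_r^{k+1}\langle r,e\rangle\le\xi_kp_{k+1}(e)=O(1)$ and $p_k(r)\to0$. Hence $\xi_kh_k\to0$.

By the last statement of (4.6), some heavy edge $r$ has $\xi_k\alpha_r^{k+1}$ bounded away from zero. Therefore

$$
p_k(e)=O\big(p_k(r)/\xi_k\big)=O\big(\alpha_r^{k+1}p_k(r)\big)=O(h_k).
$$

Since $\ell_k(z^*+\delta e)=\delta p_k(e)-h_k$, the point $z^*+\delta e$ is feasible for $\text{QP}_k$ for every small fixed $\delta>0$. By (4.1), $\varphi$ vanishes there. Thus (3.1) gives

$$
m_k(z^*+\delta e)\le\delta\gamma(e)+O(\delta^2)+o(1),\qquad m_k(z^{k+1})\ge q_k(z^{k+1})=o(1).
$$

Because $\gamma(e)<0$, this contradicts global minimality.

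*Type III.* Let $u:=u^{k+1}$. The outer edges contribute $O(\eta_{k+1})$ to (4.2), and $\gamma>0$ on $S_{k+1}$. Since $\xi_k\to\infty$, (3.1) gives

$$
m_k(z^{k+1})\ge q_k(u)-O(\eta_{k+1})+\xi_k(y_J^{k+1})^Ts_J^{k+1}\ge q_k(u).
$$

Fix a small $\delta>0$, and let $\tau:=\min\{\delta,h_k/p_k(b)\}>0$, with $\tau=\delta$ if $p_k(b)=0$. The point $u+\tau b$ is feasible for $\text{QP}_k$, and

$$
m_k(u+\tau b)\le q_k(u)+\tfrac12\tau\gamma(b)+\xi_k\big(h_k-\tau p_k(b)\big).
$$

The last term vanishes if $\tau<\delta$, and it tends to zero if $\tau=\delta$. In both cases $m_k(u+\tau b)<q_k(u)$, which again contradicts global minimality. □

**Proof of Theorem 4.1 under Assumption 4.2(a).** In this case $p_k(r)$ is the value at $z^k$ of the variable that belongs to the partner of $r$.

*Step 1: type II must be followed by type I.* Let step $k$ be of type II. By Lemma 4.5, $S_{k+1}$ consists of one light edge $e$ and its partner. The constraint $\ell_{k+1}\le0$ prevents either of these two variables from increasing, so

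$$
p_{k+2}(r)\le p_{k+1}(r)\quad\text{for } r\in S_{k+1}. \tag{4.8}
$$

Suppose that step $k+1$ is of type II. Its heavy edge has $p_{k+1}>0$, so $S_{k+2}=S_{k+1}$. By (4.6), its light edge $e'$ satisfies $\xi_{k+1}p_{k+1}(e')\to0$, while $\xi_{k+1}p_{k+2}(e')$ has a positive limit. This contradicts (4.8).

Suppose that step $k+1$ is of type III. Lemma 4.4 gives $\xi_{k+1}<\xi_k$, so $\xi_{k+2}=o(\xi_k)$. By (4.6), $\xi_{k+2}p_{k+1}(e)\to0$. Now (4.5) at step $k+1$, together with (4.8), gives $\gamma(e)\ge0$. This contradicts (4.6).

*Step 2: types I and II do not occur.* Let step $k$ be of type I. By Lemma 4.4, $\xi_{k+2}\ge\xi_{k+1}/2\to\infty$, and step $k+1$ is of type II. By Step 1, step $k+2$ is of type I, which contradicts $\xi_{k+2}\to\infty$. Hence no subsequence is of type I. By Step 1, none is of type II either.

*Step 3: type III cannot persist.* All steps from clean iterates $z^k$ are now of type III. Let $e$ be the partner of $b$. From (4.5),

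$$
\xi_kp_{k+1}(b)\ge-\gamma(b)+o(1), \tag{4.9}
$$

so $e\in S_{k+1}$. Lemma 4.5(1) gives $\gamma(e)>0$, $p_{k+1}(e)=0$, and $p_k(e)>0$. The last inequality shows that

$$
b\in S_k\quad\text{for every clean } z^k \text{ with } k \text{ large}. \tag{4.10}
$$

Since $S_{k+1}$ has no conflicts, $h_{k+1}=O(\eta_{k+1})$, and hence $\eta_{k+2}=O(\eta_{k+1})$. The properties of type III and (4.9) now give

$$
\xi_{k+1}(\eta_{k+1}+\eta_{k+2})\to0,\qquad \eta_{k+1}=o(p_{k+1}(b)). \tag{4.11}
$$

Suppose that $\xi_{k+2}\le\xi_{k+1}$. By (4.11), condition (4.5) holds at step $k+1$. Applied to $b$, it gives $p_{k+2}(b)>0$, so $e\in S_{k+2}$. Applied to $e$, it then gives $\gamma(e)+\xi_{k+1}p_{k+2}(e)=o(1)$. This contradicts $\gamma(e)>0$.

Suppose instead that $\xi_{k+2}>\xi_{k+1}$. Then $\xi_{k+2}\to\infty$, so $z^{k+2}$ is clean by Lemma 4.2(2). By (4.10), $b\in S_{k+2}$, and therefore $G_{k+1}^Tb=0$. From (4.4) and (4.11) we obtain

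$$
(\xi_{k+2}-\xi_{k+1})p_{k+1}(b)=O(1),\quad\text{and hence}\quad(\xi_{k+2}-\xi_{k+1})\eta_{k+1}\to0 .
$$

Thus (4.5) again holds at step $k+1$. By Lemma 4.4, step $k+2$ is not of type III, which is a contradiction. □

The last statement of Theorem 4.1 follows from Lemma 4.1.

### 4.5 Proof of Theorem 4.2

**Proof of O1.** Take $a$ as in Lemma 4.1, and let $z^k\to z^*$. By Theorem 4.1 and Lemma 4.1, $\nabla f_a(z^*)$ vanishes on $L$ and is positive on every edge of $K$.

Let $l\in L$. If infinitely many iterates are clean, then (4.3) with $v=l$ gives $l^T\nabla^2f(z^*)l\ge0$. Otherwise $\xi_k$ is bounded by Lemma 4.2(2). We then obtain the same inequality from $v=l+\theta r$, where $r$ is an outer edge in (4.2) and $\theta\to0$.

By Lemma 4.1, $\nabla^2f(z^*)$ is therefore positive definite on $L$. The second-order sufficient condition holds for minimizing $f_a$ over $z^*+K$, and this set contains all feasible points near $z^*$. □

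For **O2**, let $\bar z$ be a feasible point at which the GCQ fails. From now on, the cones and edges refer to $\bar z$.

**Lemma 4.6.** *There are edges $e\in K\setminus C$ and $e'\in C$ such that $\langle e,e'\rangle>0$ and $L+\operatorname{cone}\{e,e'\}$ is a face of $T$.*

**Proof.** For an edge $r$ of $K$, let $V(r):=\{i\in D: r_{y_i}r_{s_i}>0\}$. Since (4.1) fails, we can choose an edge $e_0$ of $K$ for which $V:=V(e_0)$ is minimal among the nonempty sets $V(r)$.

For each $j\in D\setminus V$, select one of $y_j,s_j$ that vanishes on $e_0$. Let $K'$ be the face of $K$ on which all selected components vanish. By minimality, every edge $r$ of $K'$ has $V(r)=V$ or $V(r)=\emptyset$.

Fix $i\in V$, and consider the branch that fixes $s_V$ and the selected components at zero. The MFCQ for this branch gives $v\in K'$ with $v_{s_V}=0$ and $v_{y_i}>0$. Hence some edge $e_1$ of $K'$ has $V(e_1)=\emptyset$ and a positive $y_i$-component.

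The edges of $K'$ correspond to the vertices of a polytope, namely a cross-section of $K'\cap L^\perp$. The vertices with $y_i>0$ induce a connected subgraph, because each is joined by an increasing path to the face on which $y_i$ is maximal. A path from $e_0$ to $e_1$ in this subgraph contains adjacent vertices $e,e'$ with $V(e)=V$ and $V(e')=\emptyset$. They satisfy $\langle e,e'\rangle\ge e_{s_i}e'_{y_i}>0$. □

Scale $e$ so that $\langle e,e\rangle=2$. Choose $g\perp L$ with $g^Te=-2$ and $g^Te'=-\langle e,e'\rangle/5$. By adding a large multiple of a vector that exposes the face in Lemma 4.6, we make $g$ positive on all other edges. Then

$$
g^Te=-2,\qquad g^Te'<0,\qquad g^Tr+\tfrac14\langle e,r\rangle>0\quad\text{for all edges } r\ne e. \tag{4.12}
$$

Set $\bar a:=g-\nabla f(\bar z)$. Example (2.1) satisfies (4.12) with $\bar a=0$, $e=(0,1,1)$, and $e'=(1,1,0)$. Its other edges are $(1,0,1)$ and $(1,0,0)$.

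We now drop the index $k$ and mark the next iterate by $+$. The symbol $o(1)$ refers to the limit $(z,a)\to(\bar z,\bar a)$, uniformly in the parameter $\sigma$ below.

**Lemma 4.7.** *Let $z=\bar z+l+te$ with $l\in L$ and $t>0$, and let $\sigma:=\xi t\in[0,1]$. If $(z,a)$ is close enough to $(\bar z,\bar a)$, then the subproblem has a unique global minimizer $z^+$. It is the minimizer of $q$ over $\bar z+L+\frac t2e$. Moreover,*

$$
\xi^+t=1+\tfrac12\sigma+o(1),\qquad G^Tr>0\quad\text{for all edges } r\ne e. \tag{4.13}
$$

**Proof.** Every feasible point of the subproblem can be written as $z'=\bar z+l'+\alpha e+w$, where $l'\in L$, $\alpha\ge0$, and $w=\sum_{r\ne e}\beta_rr$ with $\beta_r\ge0$. The constraint $\ell(z')\le0$ reads

$$
t\big(2\alpha+\langle e,w\rangle\big)+y_J^Tw_{s_J}\le t^2 .
$$

With $\delta:=t/2-\alpha$, it implies

$$
\delta\ge0,\qquad\langle e,w\rangle\le2\delta,\qquad\|w_{s_J}\|=O(t\delta). \tag{4.14}
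$$

By (4.12), $g^T(z'-z)\ge2t-2\alpha-\delta/2\ge0$. Hence, for a constant $\kappa>0$,

$$
m(z')\ge q(z')\ge\kappa\|z'-z\|^2-o(1)\|z'-z\| .
$$

The point $\bar z$ is feasible, and $m(\bar z)=q(\bar z)+\sigma t=o(1)$. Thus global minimizers exist, and they lie within $o(1)$ of $\bar z$.

Let $z'$ be a global minimizer. We compare it with the feasible point $z'':=\bar z+l'+\frac t2e$. By (4.14),

$$
\begin{aligned}
(y'-y)^T(s'-s)&=(t-\alpha)^2-(t-\alpha)\langle e,w\rangle+\tfrac12\langle w,w\rangle+(y'_J-y_J)^Tw_{s_J}\\
&\ge\tfrac14t^2-(1+o(1))\,t\delta .
\end{aligned}
$$

The same product equals $t^2/4$ at $z''$. Also, $q(z')-q(z'')=(g+o(1))^T(w-\delta e)$. Using $\sigma\le1$ and $\delta/2\ge\langle e,w\rangle/4$, we obtain

$$
\begin{aligned}
0\ge m(z')-m(z'')&\ge(2-\sigma-o(1))\,\delta+\sum_{r\ne e}\beta_r\big(g^Tr-o(1)\big)\\
&\ge\big(\tfrac12-o(1)\big)\delta+\sum_{r\ne e}\beta_r\big(g^Tr+\tfrac14\langle e,r\rangle-o(1)\big).
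\end{aligned}
$$

By (4.12), $\delta=0$ and $w=0$. On $\bar z+L+\frac t2e$, the function $m$ differs from the strictly convex function $q$ by a constant. This proves the first claim.

The equation $G^Te=0$ reads $-2-\sigma+2\xi^+t=o(1)$, which is the first part of (4.13). For $r\ne e$ we have

$$
G^Tr=g^Tr+\big(\xi^+t-\tfrac12\sigma\big)\langle e,r\rangle+\big(\xi^+y_J+\xi(y_J^+-y_J)\big)^Tr_{s_J}+o(1).
$$

The third term is nonnegative, because $\xi\le2\xi^+$ and $y_J^+-y_J=o(1)$. Hence $G^Tr\ge g^Tr+\langle e,r\rangle-o(1)>0$. □

**Proof of O2.** For $a$ near $\bar a$, the implicit function theorem gives a point $z^*(a)=\bar z+l^*(a)$ with $l^*(a)\in L$ and $\nabla f_a(z^*(a))\perp L$. It depends continuously on $a$, and $z^*(\bar a)=\bar z$. This point is feasible and has the same cones as $\bar z$. It is not B-stationary, because $\nabla f_a(z^*(a))^Te'<0$.

In the setting of Lemma 4.7, write $z^+=\bar z+l^++t^+e$ and $\sigma^+=\xi^+t^+$. The vector

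$$
\nabla q(z^+)=\nabla f_a(z^*)+\nabla^2f(z)(z^+-z^*)+o(1)\|z-z^*\|
$$

is orthogonal to $L$. Hence there is a constant $\Gamma>0$ such that, near $(\bar z,\bar a)$,

$$
\|l^+-l^*\|\le\Gamma t+\tfrac12\|l-l^*\|,\qquad t^+=\tfrac12t,\qquad\sigma^+=\tfrac12+\tfrac14\sigma+o(1).
$$

For small $\tau>0$ and $a$ close to $\bar a$, the set

$$
U_a:=\big\{(\bar z+l+te,\ \xi):\ l\in L,\ \ \|l-l^*(a)\|<2\Gamma\tau,\ \ 0<t<\tau,\ \ 0<\xi t<1\big\}
$$

is therefore invariant, and every sequence that enters it converges to $z^*(a)$.

It remains to show that $U_a$ is reached from an open set. Fix $(z^0,\xi_0)\in U_{\bar a}$, with successor $(z^1,\xi_1)$, and perturb $(\bar a,z^0,\xi_0)$ in all components. By (3.1), the perturbed subproblems have global minimizers, and these stay bounded. Since $\ell_0(\bar z)<0$, each point of the segment $[\bar z,z^1)$ remains feasible under small perturbations. As the perturbation vanishes, the minimizers therefore converge to the unique minimizer $z^1$.

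Because $e$ is an edge, its coefficient in any representation of a perturbed minimizer is positive. Thus $G^Te=0$, and this equation shows that the multipliers converge to $\xi_1$. The strict inequalities in (4.13) persist, so no other edge has a positive coefficient. Hence, for all small perturbations, the first iterate lies in $U_a$. □

**Remark 4.1.** The factor $1/2$ is the familiar rate of Newton's method at a singular root (Griewank, 1980). Fletcher and Leyffer (2004) observed linear convergence of SQP to solutions of MPECs that are not strongly stationary. In **O2**, the same mechanism leads to points that are not solutions.

## 5 The Componentwise Formulation

One may replace $y^Ts\le0$ by the constraints $y_is_i\le0$. The subproblem then has one linearized constraint and one multiplier $\xi_i$ for each pair, and its objective is $q_k(z)+\sum_i\xi_i(y_i-y_i^k)(s_i-s_i^k)$. The feasible set and the linearized cone of the NLP do not change, so neither does the GCQ. The limits of SQP do change.

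With indices taken modulo 3, consider

$$
\text{minimize}\ \tfrac12\|z\|^2+\sum_{i=1}^3(3x_i-2y_i-2s_i)\quad\text{subject to}\quad x_i\ge y_i,\quad x_i\ge s_{i-1},\quad 0\le y\perp s\ge0. \tag{5.1}
$$

**Proposition 5.1.** *Problem (5.1) satisfies the hypotheses of Theorem 4.2, with outcome **O1**. However, componentwise SQP with exact Hessians and globally solved subproblems converges to the origin for a nonempty open set of triples $(a,z^0,\xi^0)$. For these $a$, the origin is not B-stationary.*

**Proof.** Increasing $x$ shows that the MPEC-MFCQ holds. At any feasible point, $K$ is a product of three cones in the blocks $(x_i,y_i,s_{i-1})$. Every $v\in K$ is the sum of its three block components, and each of these lies in $C$. Thus the GCQ holds.

Let $r_i\in C$ be the vector of ones in block $i$, and let $g:=\nabla f(0)$. Then $g^Tr_i=-1$, so the origin is not B-stationary for small $a$.

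Write the current point as $t\hat z$, the multipliers as $\sigma/t$, and the new point as $tv$. Up to a constant and the factor $t$, the subproblem minimizes

$$
(g+a)^Tv+\tfrac t2\|v\|^2+\sum_i\sigma_i(v_{y_i}-\hat y_i)(v_{s_i}-\hat s_i)
$$

subject to the linear constraints of (5.1) and $\hat s_iv_{y_i}+\hat y_iv_{s_i}\le\hat y_i\hat s_i$. We omit the trust region, because the minimizer found below satisfies it for small $t$.

Consider first the parameters $t=0$, $a=0$, $\hat z=\mathbf 1$, and $\sigma=\frac13\mathbf 1$. Put $\alpha_i:=v_{y_i}-\frac12$ and $\beta_i:=v_{s_i}-\frac12$, so that $|\beta_i|\le\frac12$. Define the nine nonnegative slacks

$$
\delta_i:=-\alpha_i-\beta_i,\qquad \omega_i:=v_{x_i}-v_{y_i},\qquad \omega_i':=v_{x_i}-v_{s_{i-1}},
$$

and let $N$ be their sum. We have $\alpha_i+\alpha_{i+1}=-\delta_i+\omega'_{i+1}-\omega_{i+1}$. Solving these three equations gives $|\alpha_i|\le N/2$. The objective exceeds its value at $v=\frac12\mathbf 1$ by

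$$
\tfrac32\sum_i(\omega_i+\omega_i')+\tfrac23\sum_i\delta_i+\tfrac13\sum_i\alpha_i\beta_i\ \ge\ \tfrac23N-\tfrac14N .
$$

The nine slacks vanish together only at $v=\frac12\mathbf 1$. This point is therefore the unique global minimizer, its nine active constraints are linearly independent, and their multipliers are positive.

For nearby parameters with $t\ge0$, the minimizers stay bounded, and $v=0$ satisfies the three linearized constraints strictly. As in the proof of **O2**, the global minimizers are close to $\frac12\mathbf 1$. Hence the same nine constraints are active, and the minimizer and its multipliers depend continuously on the parameters.

In particular, the new point satisfies $x_i=y_i=s_{i-1}$. If the current point $z$ already has this form, then $z/2$ solves the nine equations, so $z^+=z/2$. Stationarity along $r_i$ then gives

$$
(g+a)^Tr_i+\tfrac32y_i+\big(\xi_i^+-\tfrac12\xi_i\big)s_i+\big(\xi_{i-1}^+-\tfrac12\xi_{i-1}\big)y_{i-1}=0 .
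$$

With $t^+=t/2$ and $\hat z$ unchanged, it follows that

$$
\sigma^+=\tfrac14\sigma+\tfrac14\mathbf 1+o(1)\quad\text{as}\quad(t,a,\hat z)\to(0,0,\mathbf 1).
$$

Thus a small box around $\frac13\mathbf 1$ is invariant for $\sigma$. For small $t>0$, every triple sufficiently close to $(0,t\mathbf 1,\frac1{3t}\mathbf 1)$ enters this regime after one step. From then on the iterates are halved at each step. □

## 6 Conclusions

We have studied when the spurious limits found by Leyffer and Munson survive a linear perturbation of the objective. Under the MPEC-LICQ they occur only for a null set of perturbations, provided that the subproblems are solved to local optimality and $W_k$ is bounded. For affine constraints, under the hypotheses of Theorem 4.2, they survive exactly when the GCQ fails. The MPEC-MFCQ, which Leyffer and Munson assume for their own method, therefore does not protect SQP. The formulation also matters, since the single constraint $y^Ts\le0$ avoids spurious limits that attract the componentwise iteration.

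We have not settled whether global solution of the subproblems can be weakened when the GCQ holds but the MPEC-LICQ fails. Our results also do not cover damped steps, trust-region radii that tend to zero, or quasi-Newton approximations of the curvature of $y^Ts$.

## References

Anitescu, M., Tseng, P., and Wright, S. J. (2007). Elastic-mode algorithms for mathematical programs with equilibrium constraints: Global convergence and stationarity properties. *Mathematical Programming*, 110:337–371.

Flegel, M. L. and Kanzow, C. (2005). On the Guignard constraint qualification for mathematical programs with equilibrium constraints. *Optimization*, 54:517–534.

Fletcher, R. and Leyffer, S. (2004). Solving mathematical programs with complementarity constraints as nonlinear programs. *Optimization Methods and Software*, 19:15–40.

Fletcher, R., Leyffer, S., Ralph, D., and Scholtes, S. (2006). Local convergence of SQP methods for mathematical programs with equilibrium constraints. *SIAM Journal on Optimization*, 17:259–286.

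Fletcher, R., Leyffer, S., and Toint, P. L. (2002). On the global convergence of a filter-SQP algorithm. *SIAM Journal on Optimization*, 13:44–59.

Gould, F. J. and Tolle, J. W. (1971). A necessary and sufficient qualification for constrained optimization. *SIAM Journal on Applied Mathematics*, 20:164–172.

Griewank, A. (1980). Starlike domains of convergence for Newton's method at singularities. *Numerische Mathematik*, 35:95–111.

Hu, X. M. and Ralph, D. (2004). Convergence of a penalty method for mathematical programming with complementarity constraints. *Journal of Optimization Theory and Applications*, 123:365–390.

Hu, Z., Liu, X., Zeng, S., and Zhang, J. (2026). Randomized branch methods with inexact subproblems for Bouligand stationarity in linear and quadratic programs with complementarity constraints. arXiv:2609.29888.

Kirches, C., Larson, J., Leyffer, S., and Manns, P. (2022). Sequential linearization method for bound-constrained mathematical programs with complementarity constraints. *SIAM Journal on Optimization*, 32:75–99.

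Leyffer, S. and Munson, T. S. (2007). A globally convergent filter method for MPECs. Preprint, Argonne National Laboratory.

Nurkanović, A. (2026). Local convergence results for sequential quadratic programming with complementarity constraints. arXiv:2604.18192.

Nurkanović, A. and Leyffer, S. (2025). A globally convergent method for computing B-stationary points of mathematical programs with equilibrium constraints. arXiv:2501.13835.

Scheel, H. and Scholtes, S. (2000). Mathematical programs with complementarity constraints: Stationarity, optimality, and sensitivity. *Mathematics of Operations Research*, 25:1–22.

Scholtes, S. (2001). Convergence properties of a regularization scheme for mathematical programs with complementarity constraints. *SIAM Journal on Optimization*, 11:918–936.

Spingarn, J. E. and Rockafellar, R. T. (1979). The generic nature of optimality conditions in nonlinear programming. *Mathematics of Operations Research*, 4:425–430.
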